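# Optimal Regret Trajectories for Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unconstrained Online Linear Optimization (OLO), an algorithm whose cumulative loss never exceeds $C\sqrt T$ can be forced to suffer regret about $\|u\|\sqrt{2T\log(\|u\|/C)}$ at any one large horizon $T$. Zhang, Cutkosky and Paschalidis attained this value, including the constant $\sqrt2$. We strengthen their theorem from a single horizon to the whole regret trajectory. Our algorithm takes $O(d)$ time per round and satisfies their bound verbatim. In addition, on every loss sequence, all horizons share the logarithmic penalty through a common energy budget. As a result, its regret is $O((C+\|u\|)\sqrt T)$, with no logarithmic factor, on logarithmic average over horizons. In contrast, one loss sequence makes the earlier algorithm pay the full penalty at every large horizon. We also prove a lower bound that holds at all horizons simultaneously. For any $p\in(0,1]$, the two bounds determine the unavoidable regret trajectories up to a factor $\sqrt{1+p}$ and an additive $O(\|u\|\sqrt{T\log(e/p)})$, and this dependence on $p$ has the optimal order.

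## 1 Introduction

A learner with an unbounded parameter space must compete with solutions at an unknown distance from its initialization. The standard model of this difficulty is *unconstrained OLO*. In round $t$, a deterministic algorithm chooses $x_t\in\mathbb R^d$ and then observes an arbitrary gradient $g_t$ with $\|g_t\|\le1$. Its regret against $u\in\mathbb R^d$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$
Neither $T$ nor $u$ is known in advance. For any chosen $C>0$, Zhang, Cutkosky and Paschalidis [ZCP22, Theorem 4] achieved
$$\mathrm{Reg}_T(u)\le C\sqrt T+\|u\|\sqrt{2T}\left[\sqrt{\log\left(1+\frac{\|u\|}{\sqrt2C}\right)}+2\right].\tag{1}$$
They also showed that the leading term is optimal among algorithms with $\mathrm{Reg}_T(0)\le C\sqrt T$ [ZCP22, Theorem 5].

That optimality concerns one horizon at a time, since the hard loss sequence is selected after $T$ is fixed. An anytime algorithm, however, faces a single sequence and may be evaluated at many horizons. Must it pay the logarithmic penalty at all of them? More generally, which functions $T\mapsto\mathrm{Reg}_T(u)$ can an adversary force?

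To describe the answer, write $L=\log_+(\|u\|/C)$ and observe that
$$\sqrt{2TL}=\max\Big\{\sum_{t\le T}a_t:\ \sum_t a_t^2\le2L\Big\}.$$
In effect, (1) lets the adversary choose a new sequence $a$ for each horizon. We show that the adversary can be held to *one* sequence $a$. Its energy budget $2L$ is replenished only at a rate of about $1/t$ per round. Conversely, every such sequence can be forced.

### 1.1 Result and contribution

Let $\mathcal E_\kappa(L)$ be the set of nonnegative sequences $(a_t)_{t\ge1}$ satisfying
$$\sum_{t=i}^ja_t^2\le2L+\kappa\sum_{t=i}^j\frac1t\qquad\text{for all }1\le i\le j.\tag{2}$$

- **A stronger upper bound** (Theorem 1). Our algorithm has a parameter $p\in(0,1]$. For every loss sequence and comparator norm, there is one $a\in\mathcal E_{1+p}(L)$ such that
$$\mathrm{Reg}_T(u)\le C\sqrt T+\|u\|\Big(\sum_{t\le T}a_t+D_p\sqrt T\Big)\qquad\text{for all }T,$$
where $D_p=O(\sqrt{\log(e/p)})$. For $p=1$ we have $D_1=5$, and the algorithm also satisfies (1) with the same constants.

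- **Matching lower bounds** (Theorems 2 and 3). Take any algorithm with $\mathrm{Reg}_T(0)\le C\sqrt T$ and any $a\in\mathcal E_1(L)$. One loss sequence forces regret $\|u\|(\sum_{t\le T}a_t-21\sqrt T)$ at every $T\ge(2L+1)^{5/2}$. Furthermore, the upper bound is impossible with $p=0$, and the order of $D_p$ is optimal.

- **Consequences beyond (1)** (Corollaries 1 and 2). On logarithmic average over horizons, the factor $\sqrt L$ disappears. For a random horizon $\tau$, the coefficient of $\|u\|\sqrt{2L}$ improves from $\mathbb E\sqrt\tau$ to $\sqrt{\mathbb E\min(\tau,\tau')}$, where $\tau'$ is an independent copy. The algorithm does not know the law of $\tau$, and knowing it would not improve this coefficient.

The gain requires a new algorithm. Section 5 shows that the one-dimensional algorithm of [ZCP22] does not have these guarantees.

### 1.2 Related work

**Unconstrained OLO.** Comparator-adaptive bounds were developed in [SM12, MO14, OP16], mostly under a constant loss budget. The algorithm behind (1) uses a solution of the backward heat equation that Harvey et al. [HLPR20] introduced for two experts. Later work replaces $T$ by $\sum_t\|g_t\|^2$ [JC22], does so with a leading constant arbitrarily close to $\sqrt2$ [ZYCP24], or removes the known gradient bound [CM24, Kwo26]. Zhang and Ramdas [ZR26] obtain additively sharp trade-offs on a bounded interval with a known horizon. Carmon and Hinder [CH24] show that a logarithmic price of adaptivity persists in stochastic optimization.

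These results bound the performance separately at each horizon. To our knowledge, none gives a logarithm-free bound on average over horizons or identifies the unavoidable trajectories. We do not pursue gradient adaptivity here.

**Random horizons and path energy.** Minimax regret under a known horizon distribution was studied for bounded decision sets in [LS14, GPS16]. Our class (2) is modeled on the energy ball in Strassen's functional law of the iterated logarithm [Str64]. The related idea of following a rough path by a nearby path of small energy appears in the study of taut strings [LS15].

**Borrowed techniques.** Both of our potentials belong to the Hermite family of [ZCP22], and we use the discrete derivative of [HLPR20, ZCP22]. The radial extension to $\mathbb R^d$ follows [MO14, OP16]. Rescaling counts to forget old data is classical in adaptive coding [Gal78]. Our lower bounds combine the random-coin adversary of [SM12] with a standard change of measure. The new ingredients are a particular rescaling rule, the reinvestment of the potential it releases, and the resulting analysis across horizons.

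### 1.3 Notation

Norms are Euclidean and logarithms are natural. We write $x_+=\max(x,0)$, $\log_+x=(\log x)_+$ and $H_N=\sum_{t\le N}1/t$. Since algorithms are deterministic, a guarantee for all fixed gradient sequences also covers adaptive adversaries.

## 2 OLO, betting and reinvestment

We first restate regret in betting terms, then introduce two potentials, and finally couple them in one algorithm.

### 2.1 Coin-betting

Define the coins $c_t=-g_t$, their sum $S_T=\sum_{t\le T}c_t$, and the wealth $W_T=\sum_{t\le T}\langle c_t,x_t\rangle$. For $U>0$,
$$R_T(U):=\max_{\|u\|\le U}\mathrm{Reg}_T(u)=U\|S_T\|-W_T.\tag{3}$$
The loss budget reads $W_T\ge-C\sqrt T$. From now on, $L=\log_+(U/C)$.

### 2.2 Two potentials

Fix $p\in(0,1]$ and let $z_p=\int_0^\infty e^{-\theta^2/2}\theta^{p-1}d\theta$. For $n>0$ and $r\in\mathbb R$, define
$$F(n,r)=\sqrt{\frac2\pi}\int_0^\infty\frac{\cosh(\theta r)e^{-n\theta^2/2}-1}{\theta^2}\,d\theta,\qquad
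G(n,r)=\frac1{z_p}\int_0^\infty\cosh(\theta r)e^{-n\theta^2/2}\theta^{p-1}d\theta .$$
With $y=r/\sqrt n$ and $\phi(y)=y\int_0^ye^{x^2/2}dx-e^{y^2/2}$, these equal
$$F(n,r)=\sqrt n\,\phi(y),\qquad G(n,r)=n^{-p/2}\sum_{k\ge0}\frac{p(p+2)\cdots(p+2k-2)}{(2k)!}\,y^{2k}.\tag{4}$$
Thus $CF$ is the potential $\bar V_{1/2}$ of [ZCP22]. For $p=1$, $G$ is the classical potential $n^{-1/2}e^{r^2/(2n)}$.

The potential $F$ can be negative, so it can draw on the loss budget. The potential $G$ is positive, so profits placed in it can compound. We combine them as
$$\Phi_K=CF+KG,\qquad \Phi_0(0,0)=0.$$

### 2.3 The reinvestment policy

Set $b=1$ if $p=1$, and $b=4\log(6/p)$ otherwise. Let $\gamma=\sqrt{2b}$ and $q=(1+p)/2$.

> **Algorithm 1** (parameters $C>0$ and $p\in(0,1]$).
>
> Initialize $n_0=0$, $m_0=0\in\mathbb R^d$ and $K_0=0$. In round $t=1,2,\ldots$, write $(n,m,K)=(n_{t-1},m_{t-1},K_{t-1})$.
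>
> 1. Predict $x_t=0$ if $m=0$. Otherwise predict
> $$x_t=\frac{\Phi_K(n+1,\|m\|+1)-\Phi_K(n+1,\|m\|-1)}2\cdot\frac m{\|m\|}.$$
> 2. Observe $g_t$. Set $\tilde n_t=n+1$ and $\tilde m_t=m-g_t$.
> 3. *Rescale.* Set $(n_t,m_t)=\rho_t(\tilde n_t,\tilde m_t)$, where $\rho_t=\gamma\sqrt t/\max(\gamma\sqrt t,\|\tilde m_t\|)$.
> 4. *Reinvest.* Define $K_t$ by the linear equation $\Phi_{K_t}(n_t,\|m_t\|)=\Phi_K(\tilde n_t,\|\tilde m_t\|)$.

A round takes $O(d)$ arithmetic operations and a constant number of evaluations of $F$ and $G$.

Step 3 shortens the memory $n$ while preserving the estimated drift $m/n$. This releases some potential, which Step 4 stores in $K$. A large deviation of the coin sum therefore increases $K$ permanently, even if the sum later returns to zero.

## 3 Betting analysis

### 3.1 Analysis of Algorithm 1

We start with three properties of the potentials. The proofs for this subsection are in Appendix A.

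**Lemma 1.** *Let $y=r/\sqrt n$.*

*(a) $F(n,r)\ge-\sqrt n$ and $n^{-p/2}\le G(n,r)\le n^{-p/2}e^{y^2/2}$.*

*(b) Let $K\ge0$ and $n>0$, or let $(n,m,K)=(0,0,0)$. If $x$ is the prediction of Step 1 and $\|c\|\le1$, then*
$$\Phi_K(n+1,\|m+c\|)\le\Phi_K(n,\|m\|)+\langle c,x\rangle .$$

*(c) If $v\sqrt n\ge\sqrt2$, then*
$$\frac d{dn}F(n,nv)\ge\frac12n^{q-1}G(n,nv),\qquad \frac d{dn}\log G(n,nv)\ge\frac12\Big(v^2-\frac bn\Big).$$

The main step is to measure time by the amount of discarded memory. Put $\sigma_t=t-n_t$. This sequence is nondecreasing, and $\sigma_t-\sigma_{t-1}=\tilde n_t-n_t$. For $s\in(\sigma_{t-1},\sigma_t]$, define
$$t(s)=t,\qquad n(s)=t-s,\qquad v(s)=\frac{\|\tilde m_t\|}{\tilde n_t},\qquad \alpha(s)=\sqrt{v(s)^2-\frac b{n(s)}}.$$
We interpolate Step 4 by setting $K(0)=0$ and
$$\Phi_{K(s)}\big(n(s),n(s)v(s)\big)=\Phi_{K_{t-1}}(\tilde n_t,\|\tilde m_t\|).\tag{5}$$
Then $K(\cdot)$ is continuous and piecewise smooth, with $K(\sigma_t)=K_t$.

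**Lemma 2.** *The function $\alpha$ is real, and $K(s)>0$ for $s>0$. Moreover,*
$$\|S_T\|\le\|m_T\|+\int_0^{\sigma_T}v(s)\,ds,\tag{6}$$
$$v(s)\le\min\left\{1,\ \frac{(\gamma+1)\sqrt{t(s)}}{t(s)-s},\ \alpha(s)+\frac\gamma{4\sqrt s}\right\},\tag{7}$$
*and, away from the points $\sigma_t$,*
$$K'(s)\ge\frac C2\,t(s)^{q-1}+\frac12\alpha(s)^2K(s).\tag{8}$$

By (6) and (7), the coin sum is at most $\int\alpha+O(\gamma\sqrt T)$. By (8), the energy $\frac12\int\alpha^2$ is collected in $\log K$.

Since Step 4 preserves the potential and $K_t\ge0$, Lemma 1(b) telescopes. Together with Lemma 1(a) and $n_T\le T$, it gives
$$W_T\ge-C\sqrt T+K_T\,G(n_T,\|m_T\|)\ge-C\sqrt T+K_TT^{-p/2}.\tag{9}$$

### 3.2 Optimality of the growth rate

No betting policy can collect much more than this energy. The next lemma, proved in Appendix C.1, underlies both of our general lower bounds.

**Lemma 3.** *Let $\theta\in[0,1)^\ell$ satisfy $\sum_i\theta_i^4\le\|\theta\|$. Consider a deterministic bettor with capital $Y_k=Y_0+\sum_{i\le k}c_ix_i$, where $Y_0>0$. Suppose that $Y_k\ge0$ for all $k\le\ell$ and all $c\in\{-1,1\}^\ell$. Then some $c\in\{-1,1\}^\ell$ satisfies, for every $k\le\ell$,*
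$$\sum_{i\le k}c_i\ge\sum_{i\le k}\theta_i-2\sqrt\ell,\qquad Y_k\le Y_0\exp\left(\frac{(\|\theta\|+3)^2}2-\frac72\right).$$

## 4 Optimal regret trajectories

We now state the main result. Let $D_1=5$, and let $D_p=13\sqrt{\log(6/p)}$ for $p<1$. The proof is in Appendix B.

**Theorem 1.** *Run Algorithm 1 in any dimension on any gradient sequence.*

*(a) For every $U>0$, there is $a\in\mathcal E_{1+p}(L)$ such that*
$$R_T(U)\le C\sqrt T+U\Big(\sum_{t\le T}a_t+D_p\sqrt T\Big)\qquad\text{for all }T\ge1.$$

*(b) If $p=1$, then (1) also holds for all $T$ and $u$.*

The converse holds with replenishment rate $1$ in place of $1+p$. It is proved in Appendix C.2.

**Theorem 2.** *Suppose an algorithm guarantees $\mathrm{Reg}_T(0)\le C\sqrt T$ for all $T$ and all gradient sequences. Let $\|u\|=U\ge C$, $a\in\mathcal E_1(L)$ and $T_0=(2L+1)^{5/2}$. There is one gradient sequence on which*
$$\mathrm{Reg}_T(u)\ge U\Big(\sum_{t\le T}a_t-21\sqrt{\max(T,T_0)}\Big)\qquad\text{for all }T\ge1.$$

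Note that $\mathcal E_{1+p}(L)\subseteq\sqrt{1+p}\,\mathcal E_1(L)$. So for $U\ge C$ and $T\ge T_0$, every trajectory suffered by Algorithm 1 can be forced on every competitor, up to the factor $\sqrt{1+p}$ and an additive $O(D_pU\sqrt T)$.

These two losses cannot be removed together, as we prove in Appendix C.3.

**Theorem 3.** *Suppose an algorithm satisfies the conclusion of Theorem 1(a) on all gradient sequences, for some $p\ge0$ and with a constant $D\ge0$ in place of $D_p$. Then*
$$p\ge\tfrac18\,\mathbb P\big(\mathcal N(0,1)\ge D+3\big).$$
*In particular, $p=0$ is impossible, and $D\ge(1-o(1))\sqrt{2\log(1/p)}$ as $p\to0$.*

Two corollaries, proved in Appendix D, make the gain over (1) concrete. Define the normalized excess regret
$$\varrho_T=\frac{(R_T(U)-C\sqrt T)_+}{U\sqrt T}.$$
The bound (1) gives only $\varrho_T\le\sqrt{2L}+O(1)$.

**Corollary 1.** *For $p=1$, every gradient sequence, every $U>0$ and every $N\ge1$,*
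$$\left(\frac1{H_N}\sum_{T=1}^N\frac{\varrho_T^2}T\right)^{1/2}\le5+2\sqrt{2+\frac{2L}{H_N}}.$$
*The right-hand side is at most $9$ once $N\ge U/C$.*

In this averaged sense, one algorithm is within a constant factor of the rate $U\sqrt T$ of optimally tuned gradient descent, for all $U\ge C$.

**Corollary 2.** *Let $\tau$ be a random positive integer with finite mean, and let $\tau'$ be an independent copy. For $p=1$, every fixed gradient sequence, every $U>0$ and every integer $N\ge1$,*
$$\mathbb E R_\tau(U)\le U\sqrt{2L\,\mathbb E\min(\tau,\tau')}+\mathbb E\left[\sqrt\tau\left(C+8U+2U\sqrt{|\log(\tau/N)|}\right)\right].$$
*Conversely, let $U\ge C$ and take any algorithm as in Theorem 2, even one designed for the law of $\tau$. On some fixed gradient sequence,*
$$\mathbb E R_\tau(U)\ge U\sqrt{2L\,\mathbb E\min(\tau,\tau')}-21U\,\mathbb E\sqrt{\max(\tau,T_0)}.$$

A deterministic horizon recovers the leading term of (1). For a geometric horizon with mean $N\ge T_0$, we have $\mathbb E\min(\tau,\tau')=N^2/(2N-1)$. The minimax expected regret for $U\ge C$ is then $U\sqrt{NL}+O(U\sqrt N)$. Averaging (1) gives a leading term that is asymptotically larger by the factor $\sqrt{\pi/2}$.

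## 5 Comparison on a fixed sequence

The one-dimensional algorithm of [ZCP22] predicts
$$x_t=\frac C2\big[F(t,S_{t-1}+1)-F(t,S_{t-1}-1)\big].$$
Its wealth is nearly a function of $(t,S_t)$, so it retains almost nothing from earlier deviations. This leads to the following separation, proved in Appendix D.3.

**Proposition 1.** *For every $U\ge\sqrt e\,C$, there is one gradient sequence on which this algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R_T(U)}{U\sqrt T}\ge\sqrt{2L}-1.$$

As $N\to\infty$, the average in Corollary 1 is therefore at least $\sqrt{2L}-2-o(1)$ for that algorithm on that sequence. For Algorithm 1 it is at most $5+2\sqrt2+o(1)$ on every sequence. The ratio is unbounded as $U/C$ grows.

## 6 Conclusion

The logarithmic penalty of unconstrained OLO is unavoidable at a prescribed horizon, but different horizons can be made to share it. Rescaling and reinvestment achieve this at an essentially optimal rate. Some questions remain.

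- Does Theorem 1 hold with $\sum_t\|g_t\|^2$ as the clock?
- What is the best constant in Corollary 1?
- What replaces (2) before time $T_0$, where large deviations of bounded coins may no longer be Gaussian?

# Appendix

**Organization.** Appendix A proves the betting lemmas, Appendix B the upper bounds, and Appendix C the lower bounds. Appendix D proves the corollaries and Proposition 1.

We use two classical inequalities.

- *Ville's inequality.* A nonnegative martingale with deterministic initial value $Y_0$ satisfies $\mathbb P(\max_kY_k\ge\lambda)\le Y_0/\lambda$.
- *Hardy's inequality.* For nonnegative $a_t$, we have $\sum_{T\le N}\big(T^{-1}\sum_{t\le T}a_t\big)^2\le4\sum_{t\le N}a_t^2$.

## A Detail on the betting policy

### A.1 Proof of (4) and Lemma 1

The integral defining $F$ is even in $r$. It equals $-\sqrt n$ at $r=0$, by integration by parts, and its second derivative in $r$ is $n^{-1/2}e^{r^2/(2n)}$. Since $\phi(0)=-1$, $\phi'(0)=0$ and $\phi''(y)=e^{y^2/2}$, this proves the first formula in (4). The second follows by expanding $\cosh$.

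**Part (a).** We have $\phi(y)\ge-1+y^2/2$. The coefficients of the series in (4) are nonnegative and nondecreasing in $p$. Its constant term is $1$, and at $p=1$ it sums to $e^{y^2/2}$.

**Part (b).** Let $r=\|m\|$ and $z=\langle c,m\rangle/r\in[-1,1]$, with $z=0$ if $r=0$. Then
$$\|m+c\|^2\le r^2+2rz+1=\tfrac{1+z}2(r+1)^2+\tfrac{1-z}2(r-1)^2.$$
By its power series, $w\mapsto\cosh(\theta\sqrt w)$ is convex and increasing on $w\ge0$. Hence
$$\cosh(\theta\|m+c\|)\le\cosh(\theta r)\cosh\theta+\frac z2\big[\cosh(\theta(r+1))-\cosh(\theta(r-1))\big].$$
Multiply by $e^{-(n+1)\theta^2/2}$ and use $\cosh\theta\le e^{\theta^2/2}$. For $n>0$, integrating against $\theta^{p-1}d\theta/z_p$ gives the required inequality for $G$. Subtracting $1$ on both sides and integrating against $\sqrt{2/\pi}\,\theta^{-2}d\theta$ gives it for $F$, including at $(n,m)=(0,0)$. Combine the two with weights $C$ and $K$.

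**Part (c).** Let $y=v\sqrt n\ge\sqrt2$, so that $\phi(y)\ge0$. Since $y\phi'(y)=\phi(y)+e^{y^2/2}$, part (a) gives
$$\frac d{dn}F(n,nv)=\frac{\phi(y)+y\phi'(y)}{2\sqrt n}\ge\frac{e^{y^2/2}}{2\sqrt n}\ge\frac12n^{q-1}G(n,nv).$$

Next, $G(n,nv)$ is a constant multiple of $\int_{\mathbb R}e^{n(\theta v-\theta^2/2)}|\theta|^{p-1}d\theta$. Differentiating and substituting $\xi=\theta\sqrt n$ yields
$$\frac d{dn}\log G(n,nv)=\frac12\Big(v^2-\frac{\mathbb E(\xi-y)^2}n\Big),$$
where $\xi$ has density proportional to $|\xi|^{p-1}e^{-(\xi-y)^2/2}$. It remains to show $\mathbb E(\xi-y)^2\le b$. For $p=1$ this is an equality.

For $p<1$, put $I_k=\int_{\mathbb R}|\xi|^{p-1}e^{-(\xi-y)^2/k}d\xi$. Jensen's inequality gives $\mathbb E(\xi-y)^2\le4\log(I_4/I_2)$. Applying it also to the convex function $w\mapsto w^{(p-1)/2}$, we get
$$I_2\ge\sqrt{2\pi}\,(1+y^2)^{(p-1)/2}\ge\sqrt\pi\,y^{p-1}.$$
Split $I_4$ at $|\xi|=y/2$ and use $ye^{-y^2/16}\le\sqrt{8/e}<\sqrt\pi$:
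$$I_4\le4\sqrt\pi\,y^{p-1}+\frac2p\,y^pe^{-y^2/16}\le\Big(4+\frac2p\Big)\sqrt\pi\,y^{p-1}.$$
Thus $I_4/I_2\le6/p$. ∎

### A.2 Proof of Lemma 2

The updates give $S_T=m_T+\sum_{t\le T}(1-\rho_t)\tilde m_t$. The $t$-th summand has norm $(\sigma_t-\sigma_{t-1})\|\tilde m_t\|/\tilde n_t$, which proves (6).

By induction, $\|m_t\|\le n_t$ and $\|\tilde m_t\|\le\tilde n_t$, so $v\le1$. Fix $s$, and abbreviate $t=t(s)$, $n=t-s$ and $r=nv(s)$. Round $t$ has $\rho_t<1$, so
$$\gamma\sqrt t=\|m_t\|\le r\le\|\tilde m_t\|\le\gamma\sqrt t+1.$$
The upper estimate gives the second bound in (7). The lower estimate gives
$$r^2-bn\ge\gamma^2(s+n)-bn\ge\gamma^2s.$$
Hence $\alpha$ is real, and
$$v-\alpha=\frac b{r+\sqrt{r^2-bn}}\le\frac b{2\gamma\sqrt s}=\frac\gamma{4\sqrt s}.$$

Finally, differentiate (5) inside $(\sigma_{t-1},\sigma_t)$, where $v$ is constant and $n'(s)=-1$:
$$K'=C\,\frac{\frac d{dn}F(n,nv)}{G(n,nv)}+K\,\frac d{dn}\log G(n,nv).$$
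Lemma 1(c) applies because $v\sqrt n=r/\sqrt n\ge\gamma\ge\sqrt2$. This is a linear equation with positive forcing and $K(0)=0$, so $K(s)>0$ for $s>0$. Inserting the bounds of Lemma 1(c) and $n^{q-1}\ge t^{q-1}$ proves (8). ∎

## B Detail on the regret upper bounds

### B.1 Proof of Theorem 1(a)

**Step 1: the sequence $a$.** Within the domain of $K(\cdot)$, let
$$M=\Big\{s>1:\ \tfrac C3s^q\le K(s)\le\tfrac U3s^q\Big\},\qquad a_t=\int_{[t,t+1]\cap M}\alpha(s)\,ds.$$
If $U<C$, then $M$ is empty and $a=0$. Otherwise, for any $s_1<s_2$ in $M\cap[i,j+1]$, inequality (8) gives
$$\int_{s_1}^{s_2}\alpha^2\le2\log\frac{K(s_2)}{K(s_1)}\le2L+2q\log\frac{j+1}i.$$
Take the supremum over $s_1,s_2$ and apply Cauchy–Schwarz on each unit interval:
$$\sum_{t=i}^ja_t^2\le\int_{M\cap[i,j+1]}\alpha^2\le2L+(1+p)\sum_{t=i}^j\frac1t.$$
Thus $a\in\mathcal E_{1+p}(L)$.

**Step 2: a pointwise bound on $v$.** Let $h=\gamma/2+\sqrt3$ if $p=1$, and $h=\frac{12}5(\gamma+1)$ otherwise. Put $\eta=3^{-1/(1+p)}$. In both cases $h\ge\max\{2,\gamma/2+1/\eta\}$. We claim that for almost every $s$,
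$$v\le\alpha\mathbf 1_M+\frac{K'}K\Big(\frac KU\Big)^{1/(1+p)}+\frac h{2\sqrt s}.\tag{10}$$
All three terms on the right are nonnegative, and the following cases are exhaustive.

*Case $s\le1$.* Use $v\le1$ and $h\ge2$.

*Case $s\in M$.* Use the last bound in (7).

*Case $K(s)<\frac C3s^q$.* Write $t=t(s)$. Since $t(\cdot)$ is nondecreasing and $q\le1$, integrating (8) gives $K(s)\ge\frac C2s\,t^{q-1}$. Therefore $(s/t)^{1-q}<2/3$, which is impossible for $p=1$. For $p<1$ it implies $s/t<4/9$, because $1-q\le1/2$. The second bound in (7) then gives
$$v\le\frac{9(\gamma+1)}{5\sqrt t}\le\frac{6(\gamma+1)}{5\sqrt s}=\frac h{2\sqrt s}.$$

*Case $K(s)>\frac U3s^q$.* Here $\eta\sqrt s\le(K/U)^{1/(1+p)}$. By the AM–GM inequality and (8),
$$\alpha\le\frac1{2\eta\sqrt s}+\eta\sqrt s\,\frac{\alpha^2}2\le\frac1{2\eta\sqrt s}+\frac{K'}K\Big(\frac KU\Big)^{1/(1+p)}.$$
Combining this with the last bound in (7) proves (10).

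**Step 3: conversion to regret.** Integrate (10) over $(0,\sigma_T]$. Using (6), $\|m_T\|\le\gamma\sqrt T$ and $\sigma_T\le T$, we obtain
$$\|S_T\|\le\sum_{t\le T}a_t+(\gamma+h)\sqrt T+(1+p)\Big(\frac{K_T}U\Big)^{1/(1+p)}.$$
By weighted AM–GM, the last term is at most $K_T/(UT^{p/2})+p\sqrt T$. Substitute into (3) and use (9). The terms containing $K_T$ cancel, leaving
$$R_T(U)\le C\sqrt T+U\Big(\sum_{t\le T}a_t+(\gamma+h+p)\sqrt T\Big).$$
For $p=1$, the constant is $3/\sqrt2+\sqrt3+1<5$. For $p<1$, it is at most $3.4(\gamma+1)\le13\sqrt{\log(6/p)}$. ∎

### B.2 Proof of Theorem 1(b)

The case $u=0$ follows from (9), so let $U=\|u\|>0$.

Put $k(s)=2K(s)/C$ and $\beta=T/4$. For $p=1$, inequality (8) reads $k'\ge1+\alpha^2k/2$. Since $\sqrt{k'-1}\le k'/2$,
$$\alpha\le\sqrt{\frac{2(k'-1)}k}\le\sqrt{\frac{2k'}{k+\beta}}+\frac{k'}{\sqrt2}\left(\frac1{\sqrt k}-\frac1{\sqrt{k+\beta}}\right).$$
Let $\psi(x)=\sqrt{2\log(1+x)}$. Over $(0,\sigma_T]$, the first term integrates to at most $\sqrt T\,\psi(k(\sigma_T)/\beta)$, by Cauchy–Schwarz. The second integrates to at most $\sqrt{2\beta}=\sqrt{T/2}$. The term $\gamma/(4\sqrt s)$ in (7) contributes at most another $\sqrt{T/2}$.

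Define $\xi=\|m_T\|/\sqrt T\le\sqrt2$ and $x=U/(\sqrt2C)$, and define $\zeta$ by $x\zeta=k(\sigma_T)/\beta=8K_T/(CT)$. We have shown that
$$\|S_T\|\le\sqrt T\big(\sqrt2+\xi+\psi(x\zeta)\big).$$
Also, $G(n_T,\|m_T\|)\ge T^{-1/2}e^{\xi^2/2}$ because $n_T\le T$. Hence (3) and (9) give
$$\frac{R_T(U)-C\sqrt T}{U\sqrt T}\le\sqrt2+\xi+\psi(x\zeta)-\frac{\zeta e^{\xi^2/2}}{8\sqrt2}.\tag{11}$$
To obtain (1), we must bound the right-hand side by $2\sqrt2+\psi(x)$. This is immediate if $\zeta\le1$.

Suppose $\zeta>1$. For $w>0$, we have $\log(1+w)\ge2w/(2+w)\ge2w^2/(1+w)^2$. This implies $w\psi'(w)\le1/2$, and so $\psi(x\zeta)\le\psi(x)+\frac12\log\zeta$. Applying $\log w\le w-1$ to $w=\zeta e^{\xi^2/2}/(4\sqrt2)$ gives
$$\xi+\frac{\log\zeta}2-\frac{\zeta e^{\xi^2/2}}{8\sqrt2}\le\xi-\frac{\xi^2}4+\frac{\log(4\sqrt2)-1}2\le\sqrt2-1+\frac{\log(4\sqrt2)}2<\sqrt2.$$
Substituting into (11) finishes the proof. ∎

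## C Detail on the lower bounds

In Theorems 2 and 3, all coins lie along one unit vector, which is $u/\|u\|$ in Theorem 2. We may therefore treat coins and bets as scalars.

### C.1 Proof of Lemma 3

Let $\nu=\|\theta\|$. Let $\mathbb P$ be the uniform law on $\{-1,1\}^\ell$, and let $\mathbb Q$ make the coins independent with means $\theta_i$. The log-likelihood ratio $X=\log(d\mathbb Q/d\mathbb P)=\sum_i\log(1+\theta_ic_i)$ satisfies
$$\mathbb E_{\mathbb Q}X=\sum_i\sum_{k\ge1}\frac{\theta_i^{2k}}{2k(2k-1)}\le\frac{\nu^2}2+\sum_i\theta_i^4\le\frac{\nu^2}2+\nu,$$
$$\mathrm{Var}_{\mathbb Q}X=\sum_i(1-\theta_i^2)\operatorname{artanh}^2\theta_i\le\nu^2.$$
The last step uses $\lambda/\cosh\lambda\le\tanh\lambda$ for $\lambda\ge0$.

Let $E$ be the event that $X\le\nu^2/2+3\nu$ and $\max_k|\sum_{i\le k}(c_i-\theta_i)|\le2\sqrt\ell$. By the inequalities of Chebyshev and Kolmogorov, each condition fails with $\mathbb Q$-probability at most $1/4$. Thus
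$$\mathbb P(E)=\mathbb E_{\mathbb Q}[e^{-X}\mathbf 1_E]\ge\tfrac12e^{-\nu^2/2-3\nu}.$$
Under $\mathbb P$, the capital is a nonnegative martingale. By Ville's inequality, it reaches $Y_0e^{\nu^2/2+3\nu+1}$ with probability at most $e^{-\nu^2/2-3\nu-1}<\mathbb P(E)$. So some sequence in $E$ keeps the capital below this level, which is the level in the statement. ∎

### C.2 Proof of Theorem 2

**Step 1: the adversary.** Put $\delta=(2L+1)^{-1/4}$ and $\bar a_t=\min(a_t,\delta)$. For $j\ge0$, let $B_j=\{2^j,\ldots,2^{j+1}-1\}$ and $A_j=(\sum_{t\in B_j}\bar a_t^2)^{1/2}$. By (2), $A_j^2\le2L+1$. Call block $j$ *active* if $A_j>3$.

We choose the coins block by block. In an inactive block, all coins are zero. In an active block, apply Lemma 3 with
$$\theta_t=(1-3/A_j)\,\bar a_t,\qquad Y_t=W_t+C2^{(j+1)/2}.$$
The loss budget makes $Y_t$ positive on every continuation through the block. Also $\theta_t<1$, $\|\theta\|=A_j-3$ and $\sum_t\theta_t^4\le\delta^2\|\theta\|^2\le\|\theta\|$, so the lemma applies.

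**Step 2: the coin sum.** By Cauchy–Schwarz and Lemma 3, each partial sum of coins within block $l$ falls short of the corresponding sum of $\bar a_t$ by at most $5\cdot2^{l/2}$. For $T\in B_j$, this gives
$$S_T\ge\sum_{t\le T}\bar a_t-5\sum_{l\le j}2^{l/2}\ge\sum_{t\le T}\bar a_t-17.08\sqrt T.$$
Let $T'=\max(T,T_0)$. Using $(a_t-\delta)_+\le a_t^2/(4\delta)$, condition (2) and $\log x\le x^{2/5}$,
$$\sum_{t\le T}(a_t-\bar a_t)\le\frac{(2L+1)^{1/4}(2L+1+\log T)}4\le\frac{\sqrt{T'}+(T')^{1/10}\log T'}4\le\frac{\sqrt{T'}}2.$$

**Step 3: the wealth.** Set $\mu_l=A_l^2/2-7/2$ for active blocks, and $\mu_l=0$ otherwise. At the start of block $i$, the capital $Y$ receives an addition $I_i$, where $I_0=\sqrt2C$ and $I_i=C(2^{(i+1)/2}-2^{i/2})$ for $i\ge1$. Unrolling the capital bounds gives, for $T\in B_j$,
$$W_T\le\sum_{i=0}^jI_i\exp(\mu_i+\cdots+\mu_j).$$

Group the indices $i$ by the number $k$ of active blocks among $i,\ldots,j$. The exponent is constant within a group. If $i$ is the largest index of a group, then the additions in that group total at most $C2^{(i+1)/2}$. By (2), the exponent is at most
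$$\frac12\sum_{l=i}^jA_l^2-\frac{7k}2\le L+\frac{1+(j+1-i)\log2}2-\frac{7k}2.$$
Since $Ce^L=U$,
$$W_T\le2\sqrt e\,U\,2^{j/2}\sum_{k\ge0}e^{-7k/2}\le3.41\,U\sqrt T.$$
The theorem follows from $\mathrm{Reg}_T(u)=US_T-W_T$ and $17.08+0.5+3.41<21$. ∎

### C.3 Proof of Theorem 3

Letting $U\to0$ in the assumed guarantee shows that $W_T\ge-C\sqrt T$ always holds. Put $\delta=\mathbb P(\mathcal N(0,1)\ge D+3)$ and $U=Ce^L$. All asymptotics below are as $L\to\infty$, with $p$ and $D$ fixed. Let
$$T_1=\lceil L^2\rceil,\qquad T_2=\lceil e^{2L}\rceil,\qquad T_3=T_1T_2,\qquad \nu=\sqrt{2L}-4.$$
On a block of length $\ell\ge L^2$, Lemma 3 applies with $\theta_i=\nu/\sqrt\ell$ once $L$ is large. It moves the coin sum by at least $(\nu-2)\sqrt\ell$ in either chosen direction, while multiplying the capital by at most $e^{L-\sqrt{2L}}$. Call this a *push*.

The adversary makes two pushes, separated by ordinary random fluctuations.

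**Phase 1: rounds $1,\ldots,T_1$.** Push upward, with capital $W_t+C\sqrt{T_1}$. Then $S_{T_1}\ge(\nu-2)\sqrt{T_1}$, and $W_{T_1}+C\sqrt{T_1}\le U$ for large $L$.

**Phase 2: rounds $T_1+1,\ldots,T_2$.** For independent fair coins, consider
$$X=\sum_{L^4\le T\le T_2}\frac1T\,\mathbf 1\big\{S_T-S_{T_1}\ge(D+3)\sqrt T\big\}.$$
We always have $X\le(2+o(1))L$, and the central limit theorem gives $\mathbb EX=(2\delta+o(1))L$. Hence $\mathbb P(X\ge\delta L)\ge\delta/2-o(1)$.

The nonnegative martingale $W_t+C\sqrt{T_2}$ starts at no more than $3U$. It therefore reaches $9U/\delta$ with probability at most $\delta/3$. Fix coins for which $X\ge\delta L$ and this level is never reached.

**Phase 3: rounds $T_2+1,\ldots,T_3$.** Push away from the origin, with capital $W_t+C\sqrt{T_3}$. This capital starts at no more than $2C\sqrt{T_3}$. Thus $|S_{T_3}|\ge(\nu-2)\sqrt{T_3-T_2}$ and $W_{T_3}+C\sqrt{T_3}\le U\sqrt{T_3}$. All later coins are zero.

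**Counting energy.** Let $a\in\mathcal E_{1+p}(L)$ be the sequence promised for these coins, and put $f_T=\sum_{t\le T}a_t$. At $T_1$, at $T_3$, and throughout $[L^4,T_2]$, we have $W_T+C\sqrt T\le U\sqrt T$. At these times, the assumed guarantee and (3) imply
$$f_T\ge|S_T|-(D+1)\sqrt T.$$
Moreover, (2) and Cauchy–Schwarz give $f_{T_1}=O(L^{3/2})$ and $f_{T_2}=O(\sqrt{LT_2})=o(\sqrt{T_3})$.

By Cauchy–Schwarz, Phases 1 and 3 therefore each contribute at least $(2-o(1))L$ to $\sum_ta_t^2$. At every time counted by $X$, we have $f_T-f_{T_1}\ge2\sqrt T-O(L^{3/2})\ge\sqrt T$. Hardy's inequality, applied to $a_t\mathbf 1\{T_1<t\le T_2\}$, shows that Phase 2 contributes at least $X/4\ge\delta L/4$. Consequently,
$$(4+\delta/4-o(1))L\le\sum_{t\le T_3}a_t^2\le2L+(1+p)H_{T_3}=(4+2p+o(1))L.$$
This forces $p\ge\delta/8$. ∎

## D Detail on the consequences

### D.1 Proof of Corollary 1

Take $a\in\mathcal E_2(L)$ from Theorem 1(a), and let $f_T=\sum_{t\le T}a_t$. Then $\varrho_T\le5+f_T/\sqrt T$. Hardy's inequality and (2) give
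$$\sum_{T\le N}\frac1T\Big(\frac{f_T}{\sqrt T}\Big)^2\le4\sum_{t\le N}a_t^2\le8L+8H_N.$$
The claim follows from the triangle inequality in $\ell^2$ with weights $1/(TH_N)$. If $N\ge U/C$, then $H_N\ge L$, which gives the bound $9$. ∎

### D.2 Proof of Corollary 2

Let $w_t=\mathbb P(\tau\ge t)$. Then $\|w\|^2=\mathbb E\min(\tau,\tau')$, and $\mathbb E\sum_{t\le\tau}a_t=\langle w,a\rangle$ for every nonnegative sequence $a$. The lower bound follows by applying Theorem 2 to $a=\sqrt{2L}\,w/\|w\|$.

For the upper bound, take $a\in\mathcal E_2(L)$ from Theorem 1(a). Allowing empty sums, set
$$\Lambda_-=\max_{1\le i\le N+1}\sum_{t=i}^N\Big(a_t^2-\frac2t\Big),\qquad\Lambda_+=\sup_{j\ge N}\sum_{t=N+1}^j\Big(a_t^2-\frac2t\Big).$$
Condition (2) gives $\Lambda_-+\Lambda_+\le2L$.

Split $a_t^2=e_t^2+d_t^2$ with $e_t,d_t\ge0$, as follows. Assign to $e^2$ the first $\Lambda_-$ units of the mass $a^2$ met when moving left from $N$. Also assign to it the first $\Lambda_+$ units met when moving right from $N+1$. Then $\|e\|^2\le2L$ and $a\le e+d$. Moreover, $\sum d_t^2\le\sum2/t$ over every interval that ends at $N$ or starts at $N+1$.

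Considering the cases $T\le N$, $i\le N<T$ and $N<i$ separately, we get
$$\sum_{t=i}^Td_t^2\le\sum_{t=i}^T\frac2t+2|\log(T/N)|\qquad(1\le i\le T).$$
Multiply by $\sqrt i-\sqrt{i-1}$ and sum over $i\le T$. This yields
$$\sum_{t\le T}\sqrt t\,d_t^2\le2\sqrt T\,\big(2+|\log(T/N)|\big).$$
Cauchy–Schwarz and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ now give
$$\sum_{t\le T}d_t\le2\sqrt{T\big(2+|\log(T/N)|\big)}.$$
Insert this into Theorem 1(a) and average over $\tau$. The result follows from $\langle w,e\rangle\le\sqrt{2L}\,\|w\|$ and $5+2\sqrt2<8$. ∎

### D.3 Proof of Proposition 1

We use the discrete Itô formula and the error estimate of [ZCP22, Section 3.3], summed over rounds. They state that for coins in $\{-1,1\}$, the wealth of the algorithm in Section 5 satisfies
$$W_T\le CF(T,S_T)+C+\frac C8\sum_{t=1}^{T-1}t^{-3/2}e^{S_t^2/(2t)}\Big(1+\frac{S_t^2}t\Big).\tag{12}$$

Let $z=\sqrt{2L}\ge1$. Choose $c_t=1$ if $S_{t-1}+1\le z\sqrt t$, and $c_t=-1$ otherwise. Then $0\le S_t\le z\sqrt t$ for all $t$. Downward steps occur infinitely often, and each leaves $S_t>z\sqrt t-2$. For large $t$, upward steps preserve this inequality. Hence $S_T/\sqrt T\to z$.

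On this sequence, the sum in (12) is bounded uniformly in $T$. Comparing initial values and second derivatives shows that $\phi(z)\le e^{z^2/2}=U/C$. Therefore
$$\liminf_{T\to\infty}\frac{R_T(U)}{\sqrt T}\ge Uz-C\phi(z)\ge U\big(\sqrt{2L}-1\big).\qquad∎$$
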